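\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\id}{\mathrm{id}}

\title{A Short Proof of the Consistency of\\ Regularized Optimal Transport and Mapping Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary two-step proof of a theorem of Seguy et al.: regularized optimal transport (OT) plans between discrete measures converge, along a subsequence, to an optimal plan between the limiting measures. First, we draw independent pairs from a regularized plan and rotate their destinations whenever this lowers the cost. The rotation raises the regularizer by at most $3$, whatever the marginals, so limit plans are cyclically monotone. Second, we obtain optimality by taking the expectation of one cycle inequality. The proof uses no duality, no formula for the regularized plan, no stability theorem and no ergodic theorem. It covers both the entropy and the $L^2$ regularizer, with a parameter that vanishes at any speed. We then deduce the convergence of barycentric projections to the \textit{Monge map}.
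\end{abstract}

\section{Introduction}

\paragraph{Estimating plans and maps}
Given two distributions $\mu$ and $\nu$ that are known only through discrete approximations $\mu_n$ and $\nu_n$, one often wants to estimate an optimal plan or map between them. A common method is to solve the discrete problem with a penalty of weight $\eps_n$ \citep{cuturi}, and then to average the destinations of each source point. \citet{seguy} proved that this method is consistent if $\eps_n\to0$ sufficiently fast. Their Theorem~1 concerns plans, and their Theorem~2 and Corollary~1 concern maps. The cost may be unbounded and the marginals converge only weakly. The optimal values therefore need not converge, and one cannot argue by comparing them.

\paragraph{Existing proofs}
\citet{seguy} combine the asymptotics of penalized linear programs \citep{cominetti} with the stability of OT \citep[Theorem~5.20]{villani}. The first ingredient can be replaced by compactness. The second, however, is essentially the case $\eps_n=0$ of the statement to be proved. It rests on two further results: optimal plans are cyclically monotone, and cyclically monotone plans are optimal.

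For fixed marginals, the limit $\eps\to0$ was treated through $\Gamma$-convergence by \citet{leonard} and \citet{carlier}. The simplest argument we know is that of \citet[Lemma~3.1 and Proposition~3.2]{bgn}. They use the product form of the entropic density to show that cycles which lower the cost are exponentially unlikely. Their bound does not depend on the marginals, so it also yields the entropic case of Theorem~\ref{th:plans} below, for any positive $\eps_n\to0$. This route requires the form of the density to be established first, and it ends by quoting the theorem that cyclical monotonicity implies optimality.

That theorem is usually proved by constructing dual potentials and then dealing with their measurability and integrability \citep{st,villani,survey}. \citet{beiglbock} found a proof without potentials, which alternates between two competing plans and applies the pointwise ergodic theorem. Related arguments appear in \citet{eln} and \citet{pinzi}.

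\paragraph{Contributions}
We simplify both halves of this route and prove each in full. First, we obtain approximate cyclical monotonicity by comparing the minimizer with a single competitor (Lemma~\ref{le:rotate}). The competitor is a global, randomized form of the classical rerouting of mass along a cycle \citep[Theorem~2.3]{gm}. There are no neighborhoods or step sizes to choose and no optimality conditions to derive, and the same lines treat the entropic, $L^2$ and unregularized problems. Second, we keep the alternating construction of \citet{beiglbock}, but replace the ergodic theorem by a truncation and linearity of expectation (Lemma~\ref{le:chain}). The theorem on plans follows, and applying it twice gives the theorem on maps. As a complement, which these proofs do not use, we show that for the squared Euclidean cost the maps also converge for every sequence $\eps_n\to0$.

\medskip
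\textit{Notations:} The spaces $\X$ and $\Y$ are complete metric spaces, and the cost $c:\X\times\Y\to[0,\infty)$ is continuous. A discrete measure is a finitely supported probability measure. We write $\Supp(\mu)$ for the support, $f\#\mu$ for the image measure, $\mu\times\nu$ for the product measure and $\pi^{\otimes k}$ for the $k$-fold product. We set $s_+=\max(s,0)$ and $s\wedge t=\min(s,t)$.

\section{Background on Regularized Transport}

\textbf{The Kantorovich and Monge Problems} \
Let $\Pi(\mu,\nu)$ be the set of plans, that is, of probability measures on $\X\times\Y$ with marginals $\mu$ and $\nu$. The OT problem is
\begin{equation}\label{eq:OT}
\min_{\pi\in\Pi(\mu,\nu)} C(\pi),\qquad C(\pi)=\int c\,d\pi\in[0,\infty].
\end{equation}
If a solution has the form $(\id,f)\#\mu$, then $f$ is a \textit{Monge map}: it has the least cost among maps sending $\mu$ to $\nu$.

\medskip\noindent
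\textbf{Regularized OT} \
For discrete $\mu,\nu$ and $\eps\ge0$, the regularized problem is
\begin{equation}\label{eq:ROT}
\min_{\pi\in\Pi(\mu,\nu)} C(\pi)+\eps R(\pi),\qquad
R(\pi)=\int\varphi\Big(\frac{d\pi}{d(\mu\times\nu)}\Big)\,d(\mu\times\nu),
\end{equation}
where $\varphi(t)=t\ln t$ (entropy, with $\varphi(0)=0$) or $\varphi(t)=t^2$ ($L^2$). All our statements hold for both choices. The entropy of \citet{seguy} differs from ours by the constant $1$, which does not affect the minimizers. A minimizer exists by compactness and is unique if $\eps>0$. If $\eps=0$, any minimizer may be taken.

\medskip\noindent
\textbf{Cyclical Monotonicity} \
Given $k\ge2$ pairs $z_i=(x_i,y_i)$, the average saving obtained by rotating their destinations is
\begin{equation}\label{eq:D}
D_k(z_1,\dots,z_k)=\frac1k\sum_{i=1}^k\big(c(x_i,y_i)-c(x_i,y_{i+1})\big),\qquad y_{k+1}=y_1.
\end{equation}
A plan $\pi$ is \textit{cyclically monotone} if $D_k\le0$ on $\Supp(\pi)^k$ for every $k\ge2$.

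\section{Convergence of Regularized Plans}

We first bound the saving that a regularized plan leaves available, and then show that a plan which leaves none is optimal. All proofs are in the Appendix.

\subsection{Two lemmas on cycles}

\begin{lemma}\label{le:rotate}
Let $\mu,\nu$ be discrete, let $\eps\ge0$, and let $\pi$ solve Problem~\eqref{eq:ROT}. Then, for every $k\ge2$,
\begin{equation}\label{eq:rotate}
\int (D_k)_+\,d\pi^{\otimes k}\le3\eps .
\end{equation}
\end{lemma}

The constant is universal because a source and a destination taken from two independent pairs have law $\mu\times\nu$, the reference measure of the regularizer. Rotating therefore adds at most $1$ to the density of the plan.

\begin{lemma}\label{le:chain}
Let $\X,\Y$ be separable, and let $\mu,\nu$ be probability measures on them. Every cyclically monotone $\pi\in\Pi(\mu,\nu)$ solves Problem~\eqref{eq:OT}.
\end{lemma}

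As recalled in the Introduction, this statement is known. Our contribution to it is the shorter proof.

\subsection{Consistency of the plans}

The bound \eqref{eq:rotate} passes to weak limits, which gives the main result.

\begin{theorem}\label{th:plans}
Let $\mu_n$ and $\nu_n$ be discrete measures converging weakly to probability measures $\mu$ on $\X$ and $\nu$ on $\Y$. Let $\eps_n\ge0$ tend to $0$, and let $\pi_n^{\eps_n}$ solve Problem~\eqref{eq:ROT} between $\mu_n$ and $\nu_n$. Then every subsequence has a further subsequence along which
\begin{equation}
\pi_n^{\eps_n}\to\pi\quad\text{weakly},
\end{equation}
where $\pi$ solves Problem~\eqref{eq:OT} between $\mu$ and $\nu$. In particular, if that problem has a unique solution, the whole sequence converges to it.
\end{theorem}

This contains Theorem~1 of \citet{seguy}, which is the entropic case with $\eps_n$ tending to $0$ sufficiently fast. No integrability of the cost is assumed.

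\section{Convergence of Estimated Mappings}

From now on $\X=\Y=\RR^m$. A plan is turned into a map by replacing the destinations of each point with their barycenter.

\begin{definition}[Barycentric projection]\label{de:bar}
Let $d:\RR^m\times\RR^m\to[0,\infty)$ be such that each $d(\cdot,y)$ is convex and has $y$ as its only minimizer. A barycentric projection of a discrete plan $\pi\in\Pi(\mu,\nu)$ is any map $\bar\pi$ on $\Supp(\mu)$ with
\begin{equation}
\bar\pi(x)\in\arg\min_z\ \E_{Y\sim\pi(\cdot|x)}\big[d(z,Y)\big].
\end{equation}
\end{definition}

For $d(z,y)=|z-y|^2$, this is the conditional mean. The condition on the minimizer says that the barycenter of $\delta_y$ is $y$. \citet{seguy} use it implicitly when they identify the projection of an assignment with the assignment itself. It cannot be omitted: the cost $c(x,y)=d(x,y)=|x-y-v|^2$ has the same optimal and regularized plans as the squared distance, but it shifts every projection by $v$.

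\medskip\noindent
\textbf{Theoretical guarantees} \
We assume the following about the limit problem.
\begin{center}
(M)\quad Problem~\eqref{eq:OT} between $\mu$ and $\nu$ has a unique solution, and it has the form $(\id,f)\#\mu$.
\end{center}
\citet{seguy} secure (M) by taking $\mu$ with a density and imposing the hypotheses of \citet[Corollary~9.3]{villani}. With $d=c$, the next statement gives their Theorem~2. As in their proof, $\mu_n$ is uniform on $n$ points.

\begin{theorem}\label{th:maps}
Assume \textup{(M)}. Let $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$, with distinct $x_i$, and $\nu_n=\frac1n\sum_{j=1}^n\delta_{y_j}$ converge weakly to $\mu$ and $\nu$; the points may depend on $n$. Suppose that Problem~\eqref{eq:OT} between $\mu_n$ and $\nu_n$ has a unique solution for each $n$. Then there are numbers $\eta_n>0$ such that, whenever $0\le\eps_n\le\eta_n$,
\begin{equation}\label{eq:maps}
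(\id,\bar\pi_n^{\eps_n})\#\mu_n\to(\id,f)\#\mu\quad\text{weakly}.
\end{equation}
\end{theorem}

No subsequence is needed. The images of the source measures then approach the target, which is Corollary~1 of \citet{seguy}.

\begin{corollary}\label{co:image}
Whenever \eqref{eq:maps} holds, $\bar\pi_n^{\eps_n}\#\mu_n\to\nu$ weakly.
\end{corollary}

\noindent
\textbf{The squared Euclidean cost} \
The thresholds $\eta_n$ prevent a small mass sent very far away from displacing a barycenter. For the squared Euclidean cost, Lemma~\ref{le:rotate} with $k=2$ already excludes this. The conditions on the speed, on the weights and on discrete uniqueness can then all be removed.

\begin{theorem}\label{th:quad}
Let $c(x,y)=d(x,y)=|x-y|^2$, let $\mu$ have a density, and assume \textup{(M)}. Then \eqref{eq:maps} holds for all discrete $\mu_n,\nu_n$ converging weakly to $\mu,\nu$ and all $\eps_n\ge0$ tending to $0$.
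\end{theorem}

Here (M) holds, for instance, when $\mu$ and $\nu$ have finite second moments \citep{brenier}. Nothing is required of the moments of $\mu_n$ and $\nu_n$. The proof is an averaged form of the local boundedness of monotone maps \citep{rockafellar}. \citet{segers} uses monotonicity to prove consistency in the unregularized setting, while \citet{pnw} and \citet{kato} obtain rates for entropic maps under regularity assumptions on $f$.

\section{Conclusion}

We derived the consistency of regularized OT from \emph{i)} one competitor, built by rotating independent samples, and \emph{ii)} the expectation of one cycle inequality. The regularizer enters only through the fact that adding at most $1$ to a density raises the penalty by a bounded amount. The argument gives no rate of convergence for the plans or the maps.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proofs}

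Besides the portmanteau theorem and the existence of conditional distributions, Theorem~\ref{th:plans} uses two standard facts about probability measures on complete separable metric spaces \citep{billingsley}. A family is weakly relatively compact if and only if it is tight (Prokhorov's theorem), and $\pi_n\to\pi$ weakly implies $\pi_n^{\otimes k}\to\pi^{\otimes k}$ weakly.

\begin{proof}[\textbf{Proof of Lemma~\ref{le:rotate}}]
Draw $(X_1,Y_1),\dots,(X_k,Y_k)$ independently from $\pi$, with indices taken modulo $k$, and let $D$ be the value of $D_k$ on this sample. Set
\[
Y_i'=\begin{cases}Y_{i+1}&\text{if }D>0,\\ Y_i&\text{otherwise.}\end{cases}
\]
A cyclic shift of the pairs changes neither $D$ nor the law of the sample, so all the pairs $(X_i,Y_i')$ have the same law $\pi'$. Its first marginal is $\mu$. Its second marginal is $\nu$, as one sees by taking expectations in $\sum_i\delta_{Y_i'}=\sum_i\delta_{Y_i}$. The average cost of the $k$ pairs has decreased by exactly $D_+$, so the minimality of $\pi$ gives
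\begin{equation}\label{eq:compare}
\E[D_+]=C(\pi)-C(\pi')\le\eps\big(R(\pi')-R(\pi)\big).
\end{equation}
The pair $(X_1,Y_1')$ always equals $(X_1,Y_1)$ or $(X_1,Y_2)$, whose laws are $\pi$ and $\mu\times\nu$. Hence $\pi'\le\pi+\mu\times\nu$, and the densities $h,h'$ of $\pi,\pi'$ with respect to $\mu\times\nu$ satisfy $h'\le h+1$. It follows that
\begin{equation}\label{eq:phi}
\varphi(h')\le\varphi(h+1)\le\varphi(h)+2h+1 .
\end{equation}
This is clear for $\varphi(t)=t^2$. For $\varphi(t)=t\ln t$, note that $\varphi$ is nonpositive on $[0,1]$ and increases from $0$ on $[1,\infty)$, and that $\varphi(t+1)-\varphi(t)=\ln(1+t)+t\ln(1+1/t)\le t+1$. Integrating \eqref{eq:phi} against $\mu\times\nu$ gives $R(\pi')\le R(\pi)+3$, and \eqref{eq:compare} concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:chain}}]
Let $\gamma\in\Pi(\mu,\nu)$. Draw $Y_1\sim\nu$, and then successively $X_i\sim\pi(\cdot|Y_i)$ and $Y_{i+1}\sim\gamma(\cdot|X_i)$. By induction, $(X_i,Y_i)\sim\pi$ and $(X_i,Y_{i+1})\sim\gamma$ for all $i$. Almost surely every $(X_i,Y_i)$ lies in $\Supp(\pi)$, so
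\[
\sum_{i=1}^k c(X_i,Y_i)\le\sum_{i=1}^{k-1}c(X_i,Y_{i+1})+c(X_k,Y_1).
\]
For any $M>0$ this implies
\[
\frac1k\sum_{i=1}^k \big(c(X_i,Y_i)\wedge M\big)\le\frac1k\sum_{i=1}^{k-1}c(X_i,Y_{i+1})+\Big(\frac{c(X_k,Y_1)}{k}\wedge M\Big),
\]
because the left side is at most $M$ and $c\ge0$. Given $\delta\in(0,1)$, choose compact sets $K,L$ with $\mu(K),\nu(L)\ge1-\delta$. For every $k$, the pair $(X_k,Y_1)$ lies in $K\times L$ with probability at least $1-2\delta$. Taking expectations,
\[
\int (c\wedge M)\,d\pi\le C(\gamma)+\frac1k\max_{K\times L}c+2\delta M .
\]
Let $k\to\infty$, then $\delta\to0$, then $M\to\infty$. We obtain $C(\pi)\le C(\gamma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:plans}}]
The closure of $\bigcup_n\Supp(\mu_n)$ is complete and separable, and it carries $\mu$ by the portmanteau theorem. The same holds for $\nu$, so we may assume that $\X$ and $\Y$ are separable.

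The plans $\pi_n^{\eps_n}$ are tight because their marginals are. Any subsequence thus has a further subsequence converging weakly to some $\pi$, and $\pi\in\Pi(\mu,\nu)$. The function $(D_k)_+\wedge1$ is bounded and continuous, so along this subsequence Lemma~\ref{le:rotate} gives
\[
\int\big((D_k)_+\wedge1\big)\,d\pi^{\otimes k}=\lim_n\int\big((D_k)_+\wedge1\big)\,d(\pi_n^{\eps_n})^{\otimes k}\le\lim_n3\eps_n=0 .
\]
By continuity, $D_k\le0$ on $\Supp(\pi^{\otimes k})=\Supp(\pi)^k$. This holds for all $k\ge2$, so $\pi$ is optimal by Lemma~\ref{le:chain}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:maps}}]
Fix $n$. Every doubly stochastic matrix is a convex combination of permutation matrices \citep{birkhoff}. The unique optimal plan between $\mu_n$ and $\nu_n$ is therefore of the form $(\id,T_n)\#\mu_n$.

Theorem~\ref{th:plans}, applied with the marginals held fixed at $\mu_n$ and $\nu_n$, shows that $\pi_n^\eps\to(\id,T_n)\#\mu_n$ as $\eps\to0$. These measures live on one finite set, so their weights converge. For each $i$, the convex function
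\[
G_\eps(z)=\sum_{y\in\Supp(\nu_n)}\pi_n^\eps(y|x_i)\,d(z,y)
\]
thus tends to $d(z,T_n(x_i))$, uniformly on compact sets since finite convex functions on $\RR^m$ are continuous. The minimum of the limit on the sphere of radius $1/n$ about $T_n(x_i)$ is strictly larger than its value at the center. The same is true of $G_\eps$ for small $\eps$. By convexity, $G_\eps$ then attains its minimum, and does so only inside that sphere. Hence there is $\eta_n>0$ such that
\begin{equation}\label{eq:close}
\max_i|\bar\pi_n^\eps(x_i)-T_n(x_i)|\le1/n\qquad\text{for }0\le\eps\le\eta_n .
\end{equation}
Now let $n\to\infty$. By (M) and Theorem~\ref{th:plans} with zero regularization, $(\id,T_n)\#\mu_n\to(\id,f)\#\mu$. By \eqref{eq:close}, replacing $T_n$ with $\bar\pi_n^{\eps_n}$ changes the integral of a bounded $1$-Lipschitz function by at most $1/n$. This proves \eqref{eq:maps}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:image}}]
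Take second marginals in \eqref{eq:maps} and use $f\#\mu=\nu$.
\end{proof}

The results of \citet{seguy} are now proved. It remains to prove the complement on the squared Euclidean cost.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:quad}}]
Write $\pi_n=\pi_n^{\eps_n}$. By Theorem~\ref{th:plans}, $\pi_n\to\pi=(\id,f)\#\mu$. Let $\Omega$ be the interior of the convex hull of $\Supp(\mu)$. The boundary of a convex set is Lebesgue-null, so $\mu(\Omega)=1$. Fix $\delta\in(0,1)$ and a compact set $K\subset\Omega$ whose interior has $\mu$-mass greater than $1-\delta$. Then $\mu_n(K)>1-\delta$ for large $n$.

We first control the mass sent far away from $K$. Put $w(x',y')=(1+|x'|)^{-1}(1+|y'|)^{-1}$ and $b=1+\max_{x\in K}|x|$. For $x\in K$ and $|e|=1$, let
\[
\psi_n(x,e)=\int w(x',y')\,\langle x'-x,e\rangle_+\,d\pi_n(x',y'),
\]
and define $\psi$ in the same way from $\pi$. The integrand is bounded and continuous, and it is Lipschitz in $(x,e)$ uniformly in $(x',y')$. So $\psi$ is continuous and $\psi_n\to\psi$ uniformly. Moreover $\psi>0$, since a closed half-space with a point of $\Omega$ on its boundary cannot contain $\Supp(\mu)$. Thus there is $a>0$ with $\psi_n\ge a$ for large $n$. For $x\in K$ we have
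\[
D_2\big((x,y),(x',y')\big)_+=\langle x'-x,\,y-y'\rangle_+\ge w(x',y')\,\langle x'-x,y\rangle_+-b .
\]
The integral of the left side against $d\pi_n(x',y')$ is therefore at least $(a|y|-b)_+$. By Lemma~\ref{le:rotate}, for large $n$ and every $r\ge b/a$,
\begin{equation}\label{eq:tail}
\int_{K\times\RR^m}(|y|-r)_+\,d\pi_n(x,y)\le3\eps_n/a .
\end{equation}

Choose $r\ge b/a$ with $\mu(|f|>r)\le\delta$. Let $P$ be the projection onto the closed ball of radius $r$ about the origin, so that $|y-P(y)|=(|y|-r)_+$. Choose a bounded continuous $g:\RR^m\to\RR^m$ with $\int|P\circ f-g|\,d\mu\le\delta$. Jensen's inequality and \eqref{eq:tail} give
\[
\int_K|\bar\pi_n-g|\,d\mu_n\le\frac{3\eps_n}{a}+\int|P(y)-g(x)|\,d\pi_n(x,y)\longrightarrow\int|P\circ f-g|\,d\mu\le\delta .
\]
Hence $\limsup_n\int(|\bar\pi_n-g|\wedge1)\,d\mu_n\le2\delta$. By the choice of $r$ and $g$, also $\int(|f-g|\wedge1)\,d\mu\le2\delta$. Let $F:\RR^m\times\RR^m\to[0,1]$ be $1$-Lipschitz. Since $\int F(x,g(x))\,d\mu_n\to\int F(x,g(x))\,d\mu$, we get
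\[
\limsup_n\Big|\int F(x,\bar\pi_n(x))\,d\mu_n-\int F(x,f(x))\,d\mu\Big|\le4\delta .
\]
As $\delta$ is arbitrary, \eqref{eq:maps} follows.
\end{proof}

\end{document}
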